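# Lipschitz property and exponential decay of sensitivity in convex multistage stochastic programs with noisy right-hand sides and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider undiscounted convex multistage stochastic programs with bounded decisions and costs, relatively complete recourse, and right-hand sides that depend smoothly on the previous decision. The data may have arbitrary dependence in time. At each stage the right-hand side and the linear cost contain, in addition, independent bounded noises with smooth densities, of scale $\sigma$.

We prove that the optimal decisions, compared on the same scenario, are Lipschitz in the mean with respect to the initial decision, and that the Lipschitz constant decays exponentially with the stage. A quadratic growth condition follows, and so does Lipschitz stability of the decisions under changes of the costs and right-hand sides. For normalized data, all constants are polynomial in $1/\sigma$ and in the dimension of one decision. They do not depend on the horizon or on the number or conditioning of the constraints. Strong convexity is not assumed, so linear programs are included. If either noise is removed, the Lipschitz constant can grow exponentially.

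**Keywords and phrases:** multistage stochastic programming, Lipschitz property, decay of sensitivity, quadratic growth, stability.

**MSC Classification:** 90C15, 90C31

## 1 Introduction

In a multistage program each decision enters the constraints of the next stage. A small change in an early decision or in the data is therefore passed on in time. The stability of the solution depends on whether this change dies out or is amplified.

Let $\zeta=(\zeta_1,\dots,\zeta_T)$ be a sequence of random vectors with an arbitrary joint law. Let $b_t\in\mathbb R^l$ and $c_t\in\mathbb R^n$ be random vectors such that $\zeta,b_1,c_1,\dots,b_T,c_T$ are independent. Denote by $\mathcal Z_t$ the $\sigma$-field generated by $\zeta_s$, $s\le t$, and by $\mathcal F_t$ the one generated by $(\zeta_s,b_s,c_s)$, $s\le t$. Put $\mathcal F_t^-=\mathcal F_{t-1}\vee\mathcal Z_t$.

Let $X_0,\dots,X_T\subset\mathbb R^n$ be fixed sets. Let $\varphi_t:X_t\to\mathbb R$, $f_t:X_t\to\mathbb R^l$ and $h_t:\mathbb R^n\to\mathbb R^l$ be continuous functions that depend measurably on $\zeta_1,\dots,\zeta_t$. For a fixed closed convex cone $\mathcal C\subset\mathbb R^l$, write $y\preceq y'$ if $y'-y\in\mathcal C$. This covers inequalities, equations and conic constraints.

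Given $x_0\in X_0$, the problem is the following. Find

$$\inf_z J(z),\qquad J(z)=E\sum_{t=1}^T\big(\varphi_t(z_t)+c_t\cdot z_t\big),\tag{1}$$

where $z_0=x_0$, each $z_t$ is $\mathcal F_t$-measurable, and

$$z_t\in\mathcal K_t\big(h_t(z_{t-1})+b_t\big),\qquad \mathcal K_t(y)=\{x\in X_t: f_t(x)\preceq y\}.\tag{2}$$

We use the following system of assumptions, for all $t$ and all realizations of $\zeta$.

- **H.1** The sets $X_t$ are nonempty, convex, compact subsets of the unit ball. The function $\varphi_t$ is convex with values in $[0,1]$. With respect to $\preceq$, $f_t$ is convex and $h_t$ is concave on $X_{t-1}$.
- **H.2** $h_t$ is of class $C^3$ and $\|h_t\|_*\le1$. Here $\|\cdot\|_*$ is the largest operator norm of the derivatives of orders 1, 2, 3 on the ball of radius 2.
- **H.3** $\mathcal K_t(h_t(x)+b)\ne\emptyset$ for all $x\in X_{t-1}$ and all $b$ in the support of $b_t$.
- **H.4** $|c_t|\le1$. For a fixed $\sigma\in(0,1]$, each of $b_t,c_t$ has a compactly supported $C^3$ density $\rho$ such that, for every unit vector $\nu$,
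$$\int_{\rho>0}|\partial_\nu\rho|^4\rho^{-3}\le\sigma^{-4},\qquad \int|\partial_\nu^j\rho|\le\sigma^{-j}\quad(j=2,3).$$

Kaňková [8] studied two-stage problems with constraints of this separable form. She gave conditions under which the outer objective is convex, Lipschitz and, when the right-hand side has a density, partially differentiable. Her stated purpose was to carry one-stage results on stability and estimates over to multistage programs. Two obstacles stand in the way. Iterating her Lipschitz estimate multiplies the constants of the mappings $\mathcal K_t$, so the bound is exponential in $T$. Moreover, estimates for *solutions* require a growth condition [13], which is usually assumed.

We remove both obstacles under H.1–H.4. Let $x_t,x_t'$ be the optimal decisions issued from $x_0,x_0'$. We prove that

$$E|x_t-x_t'|\le Ke^{-t/K}|x_0-x_0'|,\qquad \sum_{t=1}^T\big(E|z_t-x_t|\big)^2\le K\big(J(z)-J(x)\big)$$

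for every feasible $z$, where $K$ depends only on $n/\sigma$ and is polynomial in it. We also prove that a change of $\varphi_s,h_s$ that preserves the assumptions has a Lipschitz effect on $x_t$, decaying exponentially in $|t-s|$.

The closest earlier results concern exponential decay of sensitivity. For deterministic nonlinear programs it was proved in [10], [14] under uniform second-order sufficiency and constraint regularity. Shin, Na and Anitescu [15] proved it for stochastic linear–quadratic problems with finitely many scenarios, uniformly positive definite control costs and no inequality constraints. Classical turnpike theorems [2], [9] rest on strict or uniform concavity. These results do not need H.4, but their curvature assumptions are unavailable for general linear or convex programs. The Lipschitz estimates of [7], [11] for general multistage programs concern optimal values. We know of no earlier horizon-independent Lipschitz bound for the decisions of general convex multistage programs without a curvature assumption.

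**Remark 1.** The bounds equal to 1 in H.1–H.4 are normalizations, obtained by rescaling decisions, constraints and costs. The density conditions hold, for example, for independent coordinates with density proportional to $(1-s^2/a^2)_+^6$, $a\le1$. Then $\sigma$ is an absolute multiple of $a$. Adding such noise to arbitrary data follows the viewpoint of smoothed analysis [16]. The constraint functions $f_t$ receive no noise.

**Remark 2.** The cost $\varphi_t$ may itself be a conditional expectation over an unobserved random element, as in the inner problem of [8].

## 2 Problem Analysis

Assumptions H.1–H.4 are in force until Section 4.4. The letter $C$ denotes absolute constants. The letter $K$ denotes constants in $[1,(2n/\sigma)^C]$, and $K_\eta$ denotes constants in $[1,(2n/(\sigma\eta))^C]$. All may change from line to line. Conditional expectations are taken with regular conditional laws, and minimizers are selected measurably [12, Chapter 14].

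Put $M=30/\sigma$. For later use we allow in (1) a bounded, $\mathcal Z_T$-measurable, continuous convex terminal cost $V_T(z_T)$ whose oscillation on $X_T$ is at most $M$. Problem (1) has $V_T=0$.

On the convex set $Y_t=\{y:\mathcal K_t(y)\ne\emptyset\}$ define

$$\psi_t(y,c)=\min\{\varphi_t(x)+c\cdot x+V_t(x):x\in\mathcal K_t(y)\},$$

and let $\Phi_t(y,c)$ be a minimizer. For $y\notin Y_t$ put $\psi_t=\max_{X_t}V_t+2$, and let $\Phi_t$ be a fixed point of $X_t$. The recursion is completed by

$$W_t(y)=E[\psi_t(y+b_t,c_t)\mid\mathcal Z_t],\qquad V_{t-1}(x)=E[W_t(h_t(x))\mid\mathcal Z_{t-1}].$$

Backward induction gives the following standard facts.

1. The function $\psi_t(\cdot,c)$ is convex on $Y_t$. For $|c|\le1$ it is $\preceq$-nonincreasing on all of $\mathbb R^l$, with values in $[\min V_t-1,\max V_t+2]$. The function $V_{t-1}$ is continuous and convex on $X_{t-1}$.
2. For $y\in Y_t$ the function $\psi_t(y,\cdot)$ is concave and 1-Lipschitz, and every minimizer is a supergradient. Hence, for almost every $c$, the minimizer is unique and $\Phi_t=\nabla_c\psi_t$.
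3. Call $\varphi_t(z)+c\cdot z+V_t(z)-\psi_t(y,c)\ge0$ the *excess* of $z\in\mathcal K_t(y)$. If $a_t$ are the excesses of a feasible process $z$, then
$$J(z)-V_0(z_0)=\sum_tEa_t.\tag{3}$$

Thus the optimal process is almost surely unique and satisfies $x_t=\Phi_t(h_t(x_{t-1})+b_t,c_t)$. For any adapted process with $z_t\in X_t$ we write

$$z_t^*=\Phi_t(h_t(z_{t-1})+b_t,c_t).$$

Conditionally on $\mathcal F_s$, the stages after $s$ form a problem of the same type. Every estimate proved from stage 0 therefore holds conditionally from stage $s$.

Call $y$ *admissible* at stage $t$ if $y+\operatorname{supp}b_t\subset Y_t$. The admissible set is convex, contains $h_t(X_{t-1})$, and is preserved by adding elements of $\mathcal C$.

For a bounded $\mathcal Z_t$-measurable random function $g$ on $X_t$ put

$$\bar g(y)=E[g(\Phi_t(y+b_t,c_t))\mid\mathcal Z_t],\qquad P_tg(x)=E[\bar g(h_t(x))\mid\mathcal Z_{t-1}],$$

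and $P_{s,t}=P_{s+1}\cdots P_t$. Finally, write

$$\delta^2F(p,v)=\tfrac12\big(F(p+v)+F(p-v)\big)-F(p).$$

The proof follows two optimal processes $p_t\pm v_t$. Their convexity gap $\delta^2V_t(p_t,v_t)$ is a supermartingale. This is the value-loss idea of turnpike theory [2], [9]. Under strong convexity the gap would lose a multiple of $|v_t|^2$ at each stage. We replace that property by an alternative. Either the *square root* of the gap loses a multiple of the distance between the two right-hand sides, or the optimal decision is nearly affine along the line joining them (Lemma 7). In the second case, convergence of the laws of the processes (Lemma 4) forces the processes themselves together.

## 3 Some Auxiliary Assertions and Definitions

In statements about a single stage we condition on $\mathcal F_t^-$ and drop the index $t$. Then $E$ is the integral over $(b,c)$, whose densities are denoted by $\rho$ and $\pi$.

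**Lemma 1.** *Let $F(y,c)$ be measurable, with values in an interval of length $L$. Then $\bar F(y)=EF(y+b,c)$ is $C^3$, its derivatives of orders 1, 2, 3 are bounded by $KL$, and*
$$\sigma^2|\nabla\bar F(y)|^2\le\operatorname{Var}F(y+b,c).$$

*Proof.* By H.4 and Hölder's inequality, $\int|\partial_\nu\rho|\le\sigma^{-1}$ and $\int|\partial_\nu\rho|^2/\rho\le\sigma^{-2}$. Subtract a constant from $F$ and differentiate the density in the convolution. This gives the derivative bounds, with polarization for mixed derivatives. Taking the constant to be $\bar F(y)$ and using the Cauchy–Schwarz inequality gives the last assertion. □

**Lemma 2.** *For every $t$, the oscillation of $V_t$ on $X_t$ is at most $M$. Consequently, the derivatives of $W_t$ of orders 1, 2, 3 are bounded by $K$, and $\|V_t\|_*\le K$ for $t<T$.*

*Proof.* Assume the oscillation bound for $V_t$. Take $y,y'\in h_t(X_{t-1})$ and put $\alpha=\sigma/4$. Since $|\alpha(y'-y)|\le\sigma/2$, translating $\rho$ by this vector changes it by at most $1/2$ in $L^1$. So, with probability at least $1/2$, the point $b+\alpha(y'-y)$ lies in the support of $\rho$, and then $y''=y'+b+\alpha(y'-y)\in Y$.

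We have $y'+b=(y''+\alpha(y+b))/(1+\alpha)$. On the event above, convexity gives
$$\psi(y'+b,c)-\psi(y+b,c)\le (M+3)/(1+\alpha).$$
Elsewhere the difference is at most $M+3$. Hence $W(y')-W(y)\le(M+3)(1-\sigma/10)\le M$, which proves the bound for $V_{t-1}$. The remaining assertions follow from Lemma 1 and H.2. □

The next assertion is a form of the known principle that a random linear cost isolates the minimizer; compare [3], [5].

**Lemma 3.** *Let $y$ be admissible, and let $z=z(b,c)\in\mathcal K(y+b)$ be measurable with excess $a$. Then*
$$E|z-\Phi(y+b,c)|\le K(Ea)^{1/2}.$$

*Proof.* Fix $b$ and write $\psi(c)=\psi(y+b,c)$. For a coordinate vector $\nu_i$ and $\tau>0$ put $q(c)=(\psi(c+\tau\nu_i)-\psi(c))/\tau$, so that $|q|\le1$. The inequality $\psi(c')\le\psi(c)+a+z\cdot(c'-c)$ gives
$$q(c)-a/\tau\le z_i\le q(c-\tau\nu_i)+a/\tau.$$
The same holds for $\Phi_i$ with $a=0$. Therefore
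$$E|z_i-\Phi_i|\le Ea/\tau+E[q(c-\tau\nu_i)-q(c)]\le Ea/\tau+\tau/\sigma.$$
Optimize over $\tau$ and sum over $i$. □

**Lemma 4.** *If $0\le g\le1$ on $X_t$ and $s<t$, then $\|P_{s,t}g\|_*\le Ke^{-(t-s)/K}$.*

*Proof.* Put $g_r=P_{r,t}g$. For $r<t$ this function is $\sigma^{-1}$-Lipschitz on $X_r$. Let $x_r,x_r'$ be optimal processes issued from $x_0,x_0'$, and put $z_r=z_r^\lambda=(1-\lambda)x_r+\lambda x_r'$ for $\lambda\in[0,1]$. By convexity, $z$ is feasible and
$$J(z)\le(1-\lambda)V_0(x_0)+\lambda V_0(x_0')\le V_0(z_0)+M.$$
By (3) and Lemma 3, $\sum_{r\le m}E|z_r-z_r^*|\le K\sqrt m$.

We have $E[g_r(z_r^*)\mid\mathcal F_{r-1}]=g_{r-1}(z_{r-1})$. Lemma 1, H.2 and the decomposition of variance give, for $1\le r<t$,
$$\begin{aligned}\sigma^2E|\nabla g_{r-1}(z_{r-1})|^2&\le Eg_r(z_r^*)^2-Eg_{r-1}(z_{r-1})^2\\&\le Eg_r(z_r)^2-Eg_{r-1}(z_{r-1})^2+2\sigma^{-1}E|z_r-z_r^*|.\end{aligned}$$
With $m=t-1\ge1$, summation yields $\sum_{r<m}E|\nabla g_r(z_r)|^2\le K\sqrt m$.

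On the other hand, for every $r<m$,
$$|g_0(x_0')-g_0(x_0)|^2=\big|E[g_r(x_r')-g_r(x_r)]\big|^2\le4\int_0^1E|\nabla g_r(z_r^\lambda)|^2\,d\lambda.$$
Averaging over $r$ bounds the left side by $K/\sqrt m$.

Hence there is $k_0\le K$ such that $k_0$ stages halve any uniform bound on the oscillation. Here we use that subtracting from $g$ a quantity independent of $x$ does not change the oscillations of the $g_r$. Iterating, we obtain $\operatorname{osc}g_{s+1}\le Ke^{-(t-s)/K}$ on $X_{s+1}$. Lemma 1 and H.2 finish the proof. □

We now compare two right-hand sides at one stage. Let $y-w$ and $y+w$ be admissible. For integers $j$ put $\Phi^j=\Phi(y+jw+b,c)$, and define

$$p=\tfrac12(\Phi^1+\Phi^{-1}),\qquad v=\tfrac12(\Phi^1-\Phi^{-1}),\qquad u=\delta^2\psi(\cdot,c)(y+b,w),$$

$$A=\delta^2V(p,v),\qquad \bar A=Eu=\delta^2W(y,w),\qquad \Delta=\sqrt{\bar A}-E\sqrt A.$$

The point $p$ belongs to $\mathcal K(y+b)$. Let $a$ be its excess. Convexity of $\varphi$ and $V$, together with Lemma 2, gives

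$$u\ge A+a,\qquad A\ge0,\qquad\bar A\le K|w|^2.\tag{4}$$

In particular $\Delta\ge0$.

**Lemma 5.** *If $y\pm w$ are admissible, then $E|v|^2\le K|w|^2$.*

*Proof.* We have
$$|v|^2=\Big[\tfrac12(|\Phi^1|^2+|\Phi^{-1}|^2)-|\Phi^0|^2\Big]-\big(|p|^2-|\Phi^0|^2\big).$$
By Lemma 1, applied to $|\Phi|^2$, the square bracket has expectation at most $K|w|^2$.

Fix $b$. As a function of $c$,
$$\Psi=\tfrac12\psi(y+w+b,\cdot)+\tfrac12\psi(y-w+b,\cdot)+\psi(y+b,\cdot)$$
is concave and 2-Lipschitz, and $|p|^2-|\Phi^0|^2=\nabla_cu\cdot\nabla\Psi$ almost everywhere. The function $u\pi$ is nonnegative, Lipschitz and compactly supported. Since $\Psi$ is superharmonic, $\int\nabla_c(u\pi)\cdot\nabla\Psi\,dc\ge0$. Thus
$$-E\big(|p|^2-|\Phi^0|^2\big)\le2\iint u\,\rho(b)\,|\nabla\pi(c)|\,db\,dc.$$
For each $|c|\le1$, Lemmas 1 and 2 give $\int u\rho\,db\le K|w|^2$. Also $\int|\nabla\pi|\le n/\sigma$. □

Lemma 5 is related to the integral bounds for Jacobian minors of monotone maps in [1].

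The next assertion says that a function which is concave in one variable, and has nearly constant second differences in the other, has nearly constant mixed differences along most lines. We use the Calderón–Zygmund weak-type inequality [17, Chapters II–III]: for $U\in C_c^\infty(\mathbb R^2)$ and $\alpha>0$,

$$\operatorname{meas}\{|U_{s\gamma}|>\alpha\}\le C\alpha^{-1}\|U_{ss}+U_{\gamma\gamma}\|_1.$$

Rescaling $\gamma$ and optimizing the scale gives

$$\operatorname{meas}\{|U_{s\gamma}|>\alpha\}\le C\alpha^{-1}\big(\|U_{ss}\|_1\|U_{\gamma\gamma}\|_1\big)^{1/2}.\tag{5}$$

By mollification and Fatou's lemma, (5) also holds for compactly supported Lipschitz $U$ if $U_{s\gamma}$ is bounded and $U_{ss},U_{\gamma\gamma}$ are finite measures. The norm is then the total variation.

**Lemma 6.** *Let $N\ge1$ be an integer, and let $F_k$, $|k|\le3N$, be concave 1-Lipschitz functions on $[-3r,3r]$. For $\kappa\in\mathbb R$ put*
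$$\vartheta=\frac N{r^2}\sum_{|k|<3N}\int_{-3r}^{3r}|F_{k+1}+F_{k-1}-2F_k-\kappa|\,d\gamma,\qquad \beta=\frac{F_{3N}'-F_{-3N}'}{6N}.$$
*If $(k,\gamma)$ is uniform on $\{-N,\dots,N-1\}\times[-r,r]$, then for integers $1\le|j|\le N$ and $0<\alpha\le1$,*
$$P\Big(|F_{k+j}'(\gamma)-F_k'(\gamma)-j\beta(\gamma)|>\alpha|j|/N\Big)\le C\sqrt\vartheta/\alpha.$$

*Proof.* Replacing $F_k(\gamma)$ by $F_k(r\gamma)/r$ and $\kappa$ by $\kappa/r$, we may take $r=1$. We may also assume $\vartheta\le1$. Put
$$\tilde F_k=F_k-\frac\kappa2(k^2-9N^2)-\frac{(3N-k)F_{-3N}+(3N+k)F_{3N}}{6N}.$$
Let $F(s,\gamma)$ be piecewise linear in $s$, with $F(k/N,\gamma)=\tilde F_k(\gamma)$.

On $(-3,3)^2$ we have $\|F_{ss}\|_1=\vartheta$. Since $F(\pm3,\gamma)=0$, it follows that $\|F\|_1+\|F_s\|_1\le C\vartheta$. Concavity and the Lipschitz property give $|F_\gamma|\le2$ and $\|F_{\gamma\gamma}\|_1\le24$.

Fix $\chi\in C_c^\infty((-3,3)^2)$ equal to 1 on $[-2,2]^2$. Let $U$ be the average of the functions $(\chi F)(s+m/N,\gamma)$ over the integers $m$ with $\min(0,j)\le m<\max(0,j)$. Then $\|U_{ss}\|_1\le C\vartheta$ and $\|U_{\gamma\gamma}\|_1\le C$. For $-N\le k<N$, $k/N<s<(k+1)/N$ and almost every $|\gamma|<1$,
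$$U_{s\gamma}=\frac Nj\big(F'_{k+j}-F'_k-j\beta\big).$$
Now apply (5). □

The following is the central estimate.

**Lemma 7.** *Let $y\pm w$ be admissible and $0<\eta<1$. There is an event $B$, defined measurably in all the data, such that $P(B)\le\eta$ and, for every $C^3$ function $g$ with $\|g\|_*\le1$,*
$$\big|E[\delta^2g(p,v)1_{B^c}]-\delta^2\bar g(y,w)\big|\le\eta|w|^2+K_\eta\Delta^2.\tag{6}$$

*Proof.* We may assume $w\ne0$. Let $0<\varepsilon\le1/(4n)$ and $\theta=\varepsilon^{64}$. We construct $B$ with $P(B)\le K\varepsilon^8$ and bound the left side of (6) by $K\varepsilon|w|^2+K\theta^{-2}\Delta^2$. The choice $\varepsilon=\eta/K$ then proves the lemma.

*Case 1: $\Delta>\theta|w|$.* Take $B=\emptyset$. By Lemmas 1 and 5, both terms in (6) are bounded in absolute value by $K|w|^2\le K\theta^{-2}\Delta^2$.

In the remaining cases $\Delta\le\theta|w|$. Since $EA\le\bar A$, we have
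$$E(\sqrt A-\sqrt{\bar A})^2\le2\sqrt{\bar A}\,\Delta,\qquad E(\sqrt A+\sqrt{\bar A})^2\le4\bar A.$$
The Cauchy–Schwarz inequality gives $E|A-\bar A|\le K\sqrt\theta|w|^2$. Also $E(u-A)=\bar A-EA$. Hence, by (4),
$$Ea+E|u-\bar A|\le K\varepsilon^{32}|w|^2.\tag{7}$$

*Case 2: $|w|>\varepsilon^3$.* Take $B=\emptyset$. The left side of (6) equals $|E[g(\Phi^0)-g(p)]|$. By Lemma 3 and (7), this is at most $K\varepsilon^{16}|w|\le K\varepsilon|w|^2$.

*Case 3: $|w|\le\varepsilon^3$.* Put
$$N=\lceil\varepsilon^2/|w|\rceil,\qquad m=\lceil\varepsilon^3/|w|\rceil,\qquad r=N|w|.$$
Then $m\le N$, $r\in[\varepsilon^2,2\varepsilon^2]$ and $m|w|\in[\varepsilon^3,2\varepsilon^3]$. Let $B$ be the event that at least one of the following inequalities fails:
$$|\Phi^{\pm m}-(p\pm mv)|\le3n\varepsilon^8,\qquad|\Phi^0-p|\le n\varepsilon^8,\qquad|mv|\le4n\varepsilon.\tag{8}$$

We first show that $P(B)\le K\varepsilon^8$. Fix a coordinate $i$. Decompose $b=b^\perp+s\,w/|w|$ and $c=c^\perp+\gamma\nu_i$ orthogonally. For fixed $b^\perp,c^\perp$, divide the $(s,\gamma)$-plane into a grid of squares $Q=I\times I'$ of side $2r$. Denote concentric fourfold enlargements by $4I$, $4I'$, $4Q$. Call $Q$ *regular* if $\rho$ on $4I$ and $\pi$ on $4I'$ are positive and each varies by a factor of at most 2.

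Suppose that $\mu=\max_{4I}\rho>2\min_{4I}\rho$. Then
$$\frac\mu2\le\int_{4I}|\rho'|\le(8r\mu)^{3/4}\Big(\int_{4I}|\rho'|^4\rho^{-3}\Big)^{1/4},$$
so $\int_I\rho\le Cr^4\int_{4I}|\rho'|^4\rho^{-3}$. The same argument applies to $\pi$. The enlarged intervals have bounded overlap. Summing and integrating over $b^\perp,c^\perp$, we find from H.4 that the irregular squares have total probability at most $Cr^4/\sigma^4\le K\varepsilon^8$.

Let $Q$ be regular, with centre $(s_Q,\gamma_Q)$. For $s_0\in[0,|w|)$ apply Lemma 6 with $\kappa=2\bar A$ to
$$F_k(\gamma)=\psi\Big(y+b^\perp+(s_Q+s_0)\frac w{|w|}+kw,\ c^\perp+(\gamma_Q+\gamma)\nu_i\Big).$$
All the first arguments lie in $Y$, because $y$ is admissible and $\rho>0$ on $4I$. The second differences in $k$ equal $2u$, and $F_k'$ is almost everywhere the $i$-th coordinate of $\Phi$. Since $N=r/|w|$ and $r\le1$, the mean of $\vartheta$ over $s_0$ is at most
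$$C|w|^{-2}\,\frac1{|4Q|}\int_{4Q}|u-\bar A|.$$

The density $\rho\pi$ varies by a factor of at most 4 on $4Q$, and the squares $4Q$ have bounded overlap. Take $\alpha=\varepsilon^8$ in Lemma 6, sum over the regular squares, integrate over $b^\perp,c^\perp$, and use the Cauchy–Schwarz inequality. It follows that, outside a set of probability at most
$$K\varepsilon^8+C\varepsilon^{-8}|w|^{-1}\big(E|u-\bar A|\big)^{1/2}\le K\varepsilon^8,$$
there is a number $\beta_i$ with $|\beta_i|\le1/N$ such that
$$|\Phi_i^j-\Phi_i^0-j\beta_i|\le\varepsilon^8|j|/N\qquad(j=\pm1,\pm m).$$
The cases $j=\pm1$ give $|v_i-\beta_i|\le\varepsilon^8/N$ and $|p_i-\Phi^0_i|\le\varepsilon^8/N$. Since $m/N\le2\varepsilon$, these inequalities for all $i$ imply (8). Hence $P(B)\le K\varepsilon^8$.

It remains to prove the bound on (6). By Taylor's formula and Lemma 1,
$$|\delta^2\bar g(y,w)-m^{-2}\delta^2\bar g(y,mw)|\le Km|w|^3\le K\varepsilon^3|w|^2.$$
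Next, $\delta^2\bar g(y,mw)=E[\frac12g(\Phi^m)+\frac12g(\Phi^{-m})-g(\Phi^0)]$. On $B^c$ the points $p\pm mv$ lie in the ball of radius 2. Thus (8) and the bound on $P(B)$ give
$$m^{-2}\big|\delta^2\bar g(y,mw)-E[\delta^2g(p,mv)1_{B^c}]\big|\le K\varepsilon^8m^{-2}\le K\varepsilon^2|w|^2.$$
Finally, on $B^c$ Taylor's formula gives
$$|m^{-2}\delta^2g(p,mv)-\delta^2g(p,v)|\le|mv|\,|v|^2\le4n\varepsilon|v|^2.$$
By Lemma 5 the last quantity has expectation at most $K\varepsilon|w|^2$. Adding the three estimates completes the proof. □

The last auxiliary assertion is needed only when $h_t$ is not affine.

**Lemma 8.** *If $y$ is admissible, $q\in\mathcal C$, $\|g\|_*\le1$ and $0<\eta<1$, then*
$$|\bar g(y+q)-\bar g(y)|\le\eta|q|+K_\eta\big(W(y)-W(y+q)\big).$$

*Proof.* Let $q\neq0$, $\nu=q/|q|$ and $\mu(s)=-\partial_\nu W(y+s\nu)$. The function $\mu$ is nonnegative on $\mathbb R$ and $|\mu''|\le K$. Therefore
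$$\mu(s)\le\mu(s)+\mu(-s)\le2\mu(0)+Ks^2.$$
For $0<r\le1$, the point $\Phi(y+b,c)$ belongs to $\mathcal K(y+r\nu+b)$. Its expected excess there is $W(y)-W(y+r\nu)\le2r\mu(0)+Kr^3$. Lemmas 1 and 3 give
$$|\partial_\nu\bar g(y)|\le Kr+Kr^{-1}\big(r\mu(0)+r^3\big)^{1/2}\le K\sqrt r+Kr^{-3/2}\mu(0).$$
Choose $r=(\eta/K)^2$. The same estimate holds at every point of the admissible segment $[y,y+q]$, and we integrate along it. □

## 4 Main Results

We treat the dependence on the initial decision, the growth condition and the dependence on the data in turn. Recall that $K\le(2n/\sigma)^C$ with an absolute constant $C$.

### 4.1 Lipschitz Property and Differentiability

**Theorem 1.** *If*

1. *the assumptions H.1–H.4 are fulfilled,*
2. *$x_t,x_t'$ are the optimal processes issued from $x_0,x_0'\in X_0$, driven by the same random elements,*

*then for $t=1,\dots,T$,*
$$E|x_t-x_t'|\le Ke^{-t/K}|x_0-x_0'|.$$

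*Proof.* Write $E_s=E[\,\cdot\mid\mathcal F_s]$, and put
$$p_t=\tfrac12(x_t'+x_t),\qquad v_t=\tfrac12(x_t'-x_t),$$
$$y_t=\tfrac12\big(h_t(x_{t-1}')+h_t(x_{t-1})\big),\qquad w_t=\tfrac12\big(h_t(x_{t-1}')-h_t(x_{t-1})\big).$$
Let $q_t=h_t(p_{t-1})-y_t$. Then $q_t\in\mathcal C$, $|q_t|\le|v_{t-1}|^2$ and $|w_t|\le|v_{t-1}|$. For any function $F$,
$$\delta^2(F\circ h_t)(p_{t-1},v_{t-1})=\delta^2F(y_t,w_t)+F(y_t)-F(y_t+q_t).\tag{9}$$

Let $A_t,\bar A_t,\Delta_t,B_t$ be the objects of Section 3 for $(y_t,w_t)$, with $\eta$ to be chosen below. Put $A_0=\delta^2V_0(p_0,v_0)$ and $\ell_t=W_t(y_t)-W_t(y_t+q_t)\ge0$.

By Lemma 4 there is a fixed $K_0\le K$, with $K_0\ge4$, such that
$$\big\|P_{r,t}|\cdot|^2\big\|_*\le K_0e^{-(t-r)/K_0}\qquad(r\le t).$$
Let $K_1$ be the constant of Lemma 5, and choose
$$k=\lceil K_0\log(64K_0)\rceil,\qquad\eta=\big(256k^2K_0^2K_1\big)^{-1}.$$
Then $k$ and $K_\eta$ are themselves constants of type $K$.

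*Step 1: the convexity gap.* By (9) and (4),
$$A_{t-1}=E_{t-1}(\bar A_t+\ell_t),\qquad \bar A_t\ge E[A_t\mid\mathcal F_t^-].$$
Thus $A_0,\bar A_1,A_1,\bar A_2,\dots$ is a nonnegative supermartingale, and so is its square root. With $s'=\min(s+k,T)$ put
$$\Gamma_s=\sqrt{A_s}-E_s\sqrt{A_{s'}}\ge0.$$
Lemma 2 gives $\sqrt{A_s}\le K|v_s|$ for $s<T$. By telescoping,
$$\sum_sE\Gamma_s\le k\sqrt{A_0}\le K|v_0|.\tag{10}$$

Every member $Z$ of the supermartingale between $A_s$ and $A_{s'}$ satisfies
$$E_s(\sqrt Z-\sqrt{A_s})^2\le2A_s-2\sqrt{A_s}\,E_s\sqrt Z\le2\sqrt{A_s}\,\Gamma_s.$$
Hence, for $s<r\le s'$,
$$E_s\Delta_r^2\le E_s(\sqrt{\bar A_r}-\sqrt{A_r})^2\le8\sqrt{A_s}\,\Gamma_s,$$
$$E_s\ell_r\le A_s-E_sA_{s'}\le A_s-(E_s\sqrt{A_{s'}})^2\le2\sqrt{A_s}\,\Gamma_s.$$
Consequently,
$$E_s(\Delta_r^2+\ell_r)\le K|v_s|\Gamma_s.\tag{11}$$

*Step 2: contraction outside the exceptional events.* Let $I_{s,t}$ be the indicator that none of $B_{s+1},\dots,B_t$ occurs, with $I_{s,s}=1$. Fix $s$ and put
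$$m_t=E_s[|v_t|^2I_{s,t}],\qquad m^*=\max_{s\le t\le s'}m_t.$$
Fix $t\in[s,s']$ and let $g_r=P_{r,t}|\cdot|^2$. By (9) and Lemmas 7 and 8,
$$E_{r-1}[\delta^2g_r(p_r,v_r)1_{B_r^c}]\le\delta^2g_{r-1}(p_{r-1},v_{r-1})+2K_0\eta|v_{r-1}|^2+KE_{r-1}(\Delta_r^2+\ell_r).$$
Multiply by $I_{s,r-1}$, apply $E_s$, and sum over $s<r\le t$. Since $\delta^2g_t(p,v)=|v|^2$, relation (11) gives
$$m_t\le K_0e^{-(t-s)/K_0}|v_s|^2+\frac{m^*}{128K_0}+K|v_s|\Gamma_s.$$

The last term is at most $|v_s|^2/64+K\Gamma_s^2$. Maximizing over $t$ yields $m^*\le4K_0|v_s|^2+K\Gamma_s^2$. If $s+k\le T$, substituting this bound gives $m_{s+k}\le|v_s|^2/16+K\Gamma_s^2$. Therefore
$$E_s[|v_t|I_{s,t}]\le2\sqrt{K_0}\,|v_s|+K\Gamma_s\qquad(s\le t\le s'),\tag{12}$$
$$E_s[|v_{s+k}|I_{s,s+k}]\le\tfrac14|v_s|+K\Gamma_s\qquad(s+k\le T).\tag{13}$$

*Step 3: summation.* Let $B_0$ be the sure event. Decomposing according to the last exceptional event among the last $k$ stages gives
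$$1=I_{t-k,t}+\sum_{s=\max(0,t-k+1)}^t1_{B_s}I_{s,t},$$
where the first term is omitted for $t<k$. For $s\ge1$, Lemma 5 and the conditional Cauchy–Schwarz inequality give
$$E[|v_s|1_{B_s}]\le\sqrt{\eta K_1}\,E|v_{s-1}|.$$
Put $S=\sum_{t=0}^TE|v_t|$. Multiply the decomposition by $|v_t|$ and use (12), (13) and (10). We obtain
$$S\le\tfrac14S+2k\sqrt{K_0}\big(|v_0|+\sqrt{\eta K_1}\,S\big)+K|v_0|\le\tfrac12S+K|v_0|.$$
Thus $S\le K|v_0|$.

Apply this estimate conditionally from stage $t$. The tails $R_t=\sum_{r\ge t}E|v_r|$ satisfy $R_t\le KE|v_t|=K(R_t-R_{t+1})$. Hence $E|v_t|\le R_t\le(1-1/K)^tK|v_0|$. □

**Corollary 1.** *Let H.1–H.4 hold. At almost every interior point of $X_0$, the mapping $x_0\mapsto x_t\in L^2(\Omega;\mathbb R^n)$ is Fréchet differentiable. Its derivative $D_t$ satisfies $E|D_t\nu|\le Ke^{-t/K}$ for every unit vector $\nu$.*

*Proof.* Iterating Lemma 5 gives $E|v_t|^2\le K^t|v_0|^2$, so the mapping is Lipschitz into $L^2$. A Lipschitz mapping from an open subset of $\mathbb R^n$ into a Hilbert space is differentiable almost everywhere [4, Chapter 6]. Pass to the limit in Theorem 1. □

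### 4.2 Quadratic Growth

**Theorem 2.** *If H.1–H.4 are fulfilled and $x$ is the optimal process, then every feasible process $z$ with $z_0=x_0$ satisfies*
$$\sum_{t=1}^T\big(E|z_t-x_t|\big)^2\le K\big(J(z)-J(x)\big).$$

*Proof.* Let $x^{(r)}$ coincide with $z$ up to stage $r$ and continue optimally afterwards. Then $x^{(0)}=x$ and $x^{(t)}_t=z_t$. From stage $r$ on, $x^{(r)}$ and $x^{(r-1)}$ are the optimal continuations of $z_r$ and $z_r^*$. Theorem 1, applied conditionally on $\mathcal F_r$, gives
$$E|z_t-x_t|\le K\sum_{r=1}^te^{-(t-r)/K}E|z_r-z_r^*|.\tag{14}$$
By Young's convolution inequality and Lemma 3,
$$\sum_t(E|z_t-x_t|)^2\le K\sum_r(E|z_r-z_r^*|)^2\le K\sum_rEa_r.$$
The assertion follows from (3). □

Relation (14) does not use feasibility. It holds for every adapted $z$ with $z_0=x_0$ and $z_r\in X_r$.

### 4.3 Stability with Respect to the Data

**Theorem 3.** *Let two problems (1)–(2) have the same $x_0,X_t,f_t,\mathcal C$ and random elements, with data $(\varphi_t,h_t)$ and $(\tilde\varphi_t,\tilde h_t)$. Put*
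$$d_t=\max_{X_t}|\tilde\varphi_t-\varphi_t|+\operatorname{Lip}(\tilde\varphi_t-\varphi_t)+\max_{X_{t-1}}\big(|\tilde h_t-h_t|+\|D\tilde h_t-Dh_t\|\big).$$
*If both problems fulfil H.1–H.4, then their optimal processes satisfy*
$$E|\tilde x_t-x_t|\le K\sum_{s=1}^Te^{-|t-s|/K}\big(Ed_s^2\big)^{1/2},\qquad t=1,\dots,T.$$

*Proof.* The assumptions are imposed stage by stage. By changing one stage at a time, we may suppose that the data differ only at stage $s$, and that $0<Ed_s^2<\infty$. We apply (14) to $z=\tilde x$. It suffices to prove that $z_r=z_r^*$ for $r>s$ and
$$E|z_r-z_r^*|\le Ke^{-(s-r)/K}(Ed_s^2)^{1/2}\qquad(r\le s).\tag{15}$$
The first assertion holds because the two problems coincide after stage $s$.

We need a consequence of Lemma 3. Suppose that the one-stage objective is changed by an $L$-Lipschitz function, and let $z$ be the new minimizer. Its excess for the old objective is at most $L|z-\Phi|$. Thus $E|z-\Phi|\le K(L\,E|z-\Phi|)^{1/2}$, that is,
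$$E|z-\Phi|\le KL.\tag{16}$$

For $r=s$, relation (16) controls the change of $\varphi_s$ and Lemma 5 controls the change of $h_s$. This proves (15) for $r=s$. For $r<s$, relation (16) gives
$$E|z_r-z_r^*|\le KE\operatorname{Lip}(\tilde V_r-V_r),$$
where the Lipschitz constant is taken on $X_r$.

Since $|\tilde\psi_s-\psi_s|\le d_s$, Lemma 1 gives $|\nabla\tilde W_s-\nabla W_s|\le Kd_s$. By Lemma 2 and the chain rule, $G=\tilde V_{s-1}-V_{s-1}$ has Lipschitz constant at most $L=KE[d_s\mid\mathcal Z_{s-1}]$. This proves (15) for $r=s-1$.

Let $r<s-1$. For $\lambda\in[0,1]$, consider the problem that ends at stage $s-1$ with terminal cost $V_{s-1}+\lambda G$. This cost is convex and has oscillation at most $M$. Denote the value functions and transition operators of this problem by $V_r^\lambda$ and $P^\lambda$.

The function $\lambda\mapsto V_r^\lambda(x)$ is an infimum of affine functions, and $P^\lambda_{r,s-1}G(x)$ is a supergradient of it. Hence
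$$\tilde V_r-V_r=\int_0^1P^\lambda_{r,s-1}G\,d\lambda\qquad\text{on }X_r.$$
We have $0\le G-\min G\le2L$. For $R>0$, split this function according to the events $\{L\le R\}$ and $\{L>R\}$. Apply Lemma 4 to the first part, and Lemma 1 at stage $r+1$ to the second. Uniformly in $\lambda$,
$$\operatorname{Lip}(P^\lambda_{r,s-1}G)\le KRe^{-(s-r)/K}+KE[L1_{L>R}\mid\mathcal Z_r].$$
The expectation of the last term is at most $K\,EL^2/R$. Optimizing over $R$ proves (15). □

**Remark 3.** Suppose that the two problems are driven by processes $\zeta,\tilde\zeta$ and that $d_t\le|\zeta_t-\tilde\zeta_t|$. Take any bicausal coupling of these processes, independent of the common noises. Under such a coupling, observing both histories changes neither problem's conditional laws or optimal decisions. Theorem 3 and Young's inequality give
$$\sum_t(E|\tilde x_t-x_t|)^2\le K\sum_tE|\zeta_t-\tilde\zeta_t|^2.$$
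The infimum of the last sum over these couplings is the squared nested distance of order two [11]. Under the assumptions of Theorem 3, this distance therefore controls the decisions, uniformly in $T$.

### 4.4 Discussion

Neither noise can be omitted from Theorem 1, even for linear programs with $n=1$.

*No noise in the cost.* Let $X_t=[0,1]$, $\varphi_t(x)=4^{-t}x$ and $c_t=0$. Let $b_t$ have a density as in H.4, supported in $[-1/10,0]^2$. Take the constraints
$$-\tfrac23x_t\le\tfrac12-x_{t-1}+b_{t,1},\qquad-\tfrac23x_t\le x_{t-1}-\tfrac12+b_{t,2}.$$
The feasible set is $[\tau_t(x_{t-1}),1]$, where
$$\tau_t(x)=\tfrac32\max\big(x-\tfrac12-b_{t,1},\ \tfrac12-x-b_{t,2}\big)\in[0,\tfrac9{10}].$$
Backward induction gives $\operatorname{Lip}V_t\le\frac35\,4^{-t}$. So $\varphi_t+V_t$ is strictly increasing, and the unique optimal decision is $x_t=\tau_t(x_{t-1})$. Almost surely the process avoids the kinks of the maps $\tau_t$. By bounded convergence,
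$$\lim_{x_0'\to x_0}\frac{E|x_t'-x_t|}{|x_0'-x_0|}=\Big(\frac32\Big)^t.$$
All value functions in this example are convex, smooth and uniformly Lipschitz. Regularity of the objective therefore does not imply Theorem 1.

*No noise in the right-hand side.* Let $X_t=[-2^{t-T},2^{t-T}]$, with the constraint $x_t/2=x_{t-1}$. Then $x_t=2^tx_0$, whatever the costs.

Two further examples show the limits of the estimates. With $X_t=[-1,1]$, $|b_t|\le a$ and the constraint $(1+a)x_t=x_{t-1}+b_t$, distances contract exactly by $(1+a)^{-t}$. Thus $K$ must grow at least linearly in $1/\sigma$.

For the growth condition, minimize $c\,x$ over $[-1,1]$, where $c$ has positive density at 0. Replace the optimal decision by $z=0$ when $|c|<\varepsilon$. The loss has order $\varepsilon^2$, while both $E|z-x|$ and $E|z-x|^2$ have order $\varepsilon$. Hence the exponent 2 in Theorem 2 cannot be lowered, and the square cannot be moved inside the expectation.

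Random forcing is known to produce hyperbolic minimizers for the Burgers equation [6]. There the Lagrangian is strictly convex in the velocity and the whole forcing is known in advance. Theorem 1 is a related effect for nonanticipative, constrained problems that may have no curvature.

The results require noise in every direction of the coupling constraints and of the cost vector. They do not cover models with noiseless balance equations between stages. The degree of the polynomial $K$ produced by the proof is large, and its best value is not determined here.
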